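# Fewer Operations Than One Search per Breakpoint for Time-Dependent Shortest Path Problems in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

When travel times vary over a planning horizon, one may ask for a path of minimum duration or for a path of minimum total travel time. For piecewise linear travel times, the best known worst-case bounds for both problems come from one forward and one backward shortest path search per breakpoint. With $n$ nodes and $K$ breakpoints at nodes, this takes $\Theta(Kn^2)$ operations on a dense network.

We improve this bound by a polynomial factor. For continuous piecewise linear travel times with the strict FIFO property, we solve both problems exactly in $\tilde O(Kn^2/\min\{K,n\}^{1/217})$ expected operations, which is $\tilde O(Kn^{1.9954})$ when $K\ge n$. The algorithm is randomized and always correct. It runs all the searches together and uses a recent triangle listing algorithm of Bringmann and Gorbachev to share work among them. The improvement is asymptotic and applies only to dense networks.

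*keywords:* time-dependent travel times, minimum travel time paths, minimum duration paths, time-expanded networks, triangle listing

## 1 Introduction

In a congested network, the time needed to traverse an arc depends on when the arc is entered, so a traveler must choose both a route and a schedule. We consider travel times with the strict First-In First-Out (FIFO) property: whoever enters an arc later also leaves it later.

If the departure time is fixed and the goal is to arrive early, Dijkstra's algorithm applies (Orda and Rom 1990, Dean 2004). Two other objectives make the schedule part of the optimization. The Minimum Duration Time-Dependent Path Problem (MDP) minimizes the time between leaving the source and reaching the sink. The Minimum Travel Time Time-Dependent Path Problem (MTTP) minimizes the time spent on arcs, with free waiting at nodes.

Foschini et al. (2014) solved the MDP for piecewise linear travel times by searching forwards and backwards from every breakpoint. He et al. (2022) proved that the same searches, followed by a shortest path computation in a time-expanded network, solve the MTTP. With $n$ nodes, $m$ arcs and $K$ breakpoints, both methods take $O(K(m+n\log n))$ operations. The dynamic discretization discovery algorithms of He et al. skip most breakpoints in experiments, but have no better worst-case guarantee.

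In this paper, we reduce the worst-case bound from $O(Kn^2)$ to $\tilde O(Kn^{1.9954})$ expected operations for $K\ge n$, with a smaller saving for $K<n$. To our knowledge, this is the first polynomial improvement for either problem on general dense networks. We still obtain every search tree, but the average cost of a tree is polynomially smaller than $n^2$.

The starting point is the recent discovery that static all-pairs shortest paths can be computed in truly subcubic time (Alman and Vassilevska Williams 2026). Two obstacles prevent a direct application. First, the static method uses repeated squaring. Here this would require composing arrival time functions, which can have $n^{\Omega(\log n)}$ pieces (Foschini et al. 2014). Second, different searches reach an arc in different linear pieces, so they have no common matrix of arc lengths. We address the first obstacle by running Dijkstra's algorithm in a small number of rounds. We address the second by regrouping the searches according to known or predicted arrival times.

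Section 2 defines the problems, states the main theorem and reviews related work. Section 3 gives the algorithm for simultaneous searches, and Section 4 applies it to the MDP and the MTTP.

## 2 Problem Description

Let $D=(N,A)$ be a directed network with $N=\{1,\dots,n\}$, source $1$ and sink $n$, and let $[0,T]$ be the horizon. Each arc $(i,j)$ has a positive, continuous, piecewise linear travel time $c_{ij}$ on $[0,T]$, given as a sorted list of pieces. Like He et al. (2022), we assume strict FIFO, meaning that all slopes exceed $-1$. The *arrival function* $a_{ij}(t)=t+c_{ij}(t)$ is then strictly increasing.

A *timed path* is a path together with a departure time for each of its arcs, such that no arc is entered before the preceding one has been left. It is *feasible* if it leaves node $1$ no earlier than $0$ and reaches node $n$ no later than $T$. Its *duration* is its final arrival time minus its first departure time. Its *travel time* is the sum of the travel times of its arcs. The MDP and the MTTP minimize these two quantities over feasible timed paths.

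We call a point at which a function changes slope a *kink*. A pair $(i,t)$ with $0<t<T$ is a *breakpoint* if some arc leaving $i$ has a kink at $t$. The pairs $(1,0)$ and $(n,T)$ also count as breakpoints. We write $K$ for the number of breakpoints. Apart from these two pairs, $K$ is at most the parameter $K^{\text{nodes}}$ of He et al.

We count arithmetic operations and comparisons on real numbers, and word operations and random draws on $O(\log(Kn))$-bit integers. The notation $\tilde O$ hides factors polylogarithmic in the input size. These include the cost of evaluating an arrival function or its inverse by binary search.

**Theorem 1** *For positive, continuous, piecewise linear travel times with the strict FIFO property, the MTTP and the MDP can be solved by a randomized algorithm that is always correct and takes expected time*
$$\tilde O\!\left(\frac{Kn^2}{\min\{K,n\}^{1/217}}\right).$$
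*For $K\ge n$, this is $\tilde O(Kn^{1.9954})$.*

The closest earlier result is Proposition 2 of He et al. (2022), which gives $O(K(m+n\log n))$ for the MTTP when Dijkstra's algorithm is used. For $n\le K\le n^{O(1)}$, Theorem 1 is polynomially faster whenever $m\ge n^{1.9954}$. Related work by He et al. (2021) and Omer and Poss (2021) treats penalties and limits on waiting, and does not lower this bound.

Our algorithm draws on several ideas from static problems.

- Comparing two candidate predecessors by separating the data of the origin from the data of the destination goes back to Fredman (1976). Chan (2010) used geometric partitions in shortest path computations. Chan et al. (2022) used randomly chosen candidates to reduce real-weighted problems to triangle problems. Lemma 2 adapts these ideas to piecewise linear functions.
- Examining only the first few arcs out of a node appears in Spira (1973), Spencer (1997) and Karczmarz et al. (2025).
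- Interleaving many Dijkstra-type searches with matrix products appears in Duan et al. (2019) for non-decreasing paths, and in Appendix E of arXiv:2612.46974 for constant arc lengths.

We also use the observation of He et al. (2022) that search trees rooted at the same node are ordered in time.

Apart from classical algorithms, we use one result without proof. It is taken from a recent preprint.

**Fact 1** (Bringmann and Gorbachev 2026, Theorem 1.3) *All $t$ triangles of a graph with $h$ vertices can be listed deterministically in time $h^{135/46+o(1)}+t^{1+o(1)}$.*

## 3 An Algorithm for Simultaneous Searches

In this section the network is complete, with loops. Every $a_{uv}:\mathbb R\to\mathbb R$ is continuous and piecewise linear, has positive slopes, and satisfies $a_{uv}(t)>t$. Let $\sigma_{uv}$ be its number of kinks, and let $\sigma=\sum_{u,v}\sigma_{uv}$.

A *search* $q$ is specified by a start node $s_q$ and a start time $t_q$. It asks for the earliest arrival time $x_{qv}$ at every node $v$, and for a tree of paths attaining these times.

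**Proposition 1** *Suppose that $Q$ searches are given and $\sigma\le n(Q+2n)$. All of them can be solved exactly in expected time $\tilde O(Qn^2/\mu^{1/217})$, where $\mu=\min\{Q,n\}$.*

We fix the parameters
$$r=\lfloor\mu^{1/216}\rfloor,\qquad M=r^{200},\qquad b=\lceil n/r^7\rceil .$$
The algorithm will save a factor of about $r$, work with blocks of size $M$, and settle at most $b$ nodes per search in each round. We assume $r\ge2$, since otherwise $\mu$ is bounded and Dijkstra's algorithm suffices.

We write $\hat O$ for bounds that hide a factor $\mu^{o(1)}$ as well as polylogarithmic factors. The choice of parameters gives
$$Q,n\ge r^{216},\qquad \sigma\le n(Q+2n)\le \frac{3Qn^2}{r^{216}},\qquad M^{135/46}\le \frac{M^3}{r^{13}}. \tag{1}$$

### 3.1 Foundational Tools

We apply Fact 1 to tripartite graphs by cutting each part into blocks of at most $M$ vertices and treating each triple of blocks separately. A triple has at most $M^3$ triangles. By (1), listing all $t$ triangles in $L$ block triples therefore costs
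$$\hat O(LM^3/r^{13}+t). \tag{2}$$
This includes writing down the $O(M^2)$ edges of each triple.

The second tool is a form of the random sampling construction of Clarkson (1987). We include a proof that allows repeated lines and points lying on lines.

**Lemma 1** *Let $I$ be an interval, let $E\subseteq N$, and let $1\le\rho\le n$. Let $h_v$, $v\in N$, be functions on $I$, where $h_v$ is affine with known coefficients for $v\notin E$. In expected time $\tilde O(n\rho^2)$, one can cover the plane with $\tilde O(\rho^2)$ convex cells of constant description size. For each cell $\Delta$, one also obtains disjoint sets $B(\Delta),C(\Delta)\subseteq N$ such that $|C(\Delta)|\le n/\rho+|E|$ and*
$$B(\Delta)\subseteq\{v:h_v(x)\le y\}\subseteq B(\Delta)\cup C(\Delta)\quad\text{for all }(x,y)\in\Delta\text{ with }x\in I. \tag{3}$$

*Proof.* Extend the affine functions to lines. If there are none, a single cell suffices. Otherwise, sample $s=\lceil9\rho\ln n\rceil$ of them independently and uniformly. Form the vertical decomposition of the sampled arrangement into $O(s^2)$ trapezoids, which may be triangular or unbounded.

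A trapezoid is determined by its top line, its bottom line and two vertical walls through intersection points, any of which may be absent. Hence at most $4n^6$ trapezoids are possible. If the interior of one of them meets more than $n/\rho$ lines, counted with multiplicity, then it appears with probability at most $(1-1/\rho)^s\le n^{-9}$. With probability at least $1/2$, no such trapezoid appears. We check this directly and repeat if necessary.

The cells are the interiors, relatively open edges and vertices of the trapezoids. Put $v\notin E$ in $B(\Delta)$ if $h_v(x)\le y$ throughout $\Delta$. Let $C(\Delta)$ consist of $E$ and those $v\notin E$ for which this inequality holds at some but not all points of $\Delta$. Then (3) holds.

For $v\in C(\Delta)\setminus E$, the affine function $h_v(x)-y$ takes both strict signs on $\Delta$, because $\Delta$ is relatively open. Its line therefore meets the interior of the trapezoid from which $\Delta$ came. This gives the bound on $|C(\Delta)|$. Each pair of a line and a cell is classified in constant time. □

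### 3.2 Relaxing Arcs in Bulk

To *relax* arc $(u,v)$ in search $q$ is to lower the label of $v$ to $a_{uv}(x_{qu})$, if that is smaller, and to record $u$ as its predecessor. Relaxing all arcs out of $b$ nodes in every search would normally take $Qnb$ evaluations. The next lemma saves a factor of $r$.

**Lemma 2** *Suppose that for each search $q$ we are given a set $U_q$ of at most $b$ nodes and the values $x_{qu}$, $u\in U_q$. In expected time $\hat O(Qn^2/r^8)$, one can find a minimizer of $a_{uv}(x_{qu})$ over $u\in U_q$ for every $v$ and every $q$ with $U_q\neq\emptyset$.*

*Proof.* Make each node a *pivot* independently with probability $\pi=r/b$. Each $U_q$ contains at most $r$ pivots in expectation, and $\pi n\le r^8$. For each pair $(q,v)$, find a pivot $w(q,v)\in U_q$ minimizing $a_{wv}(x_{qw})$. This takes expected time $\tilde O(rQn)$.

Call a triple $(q,u,v)$ with $u\in U_q$ *improving* if $U_q$ contains no pivot, or if
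$$a_{uv}(x_{qu})<a_{wv}(x_{qw})\quad\text{for }w=w(q,v).$$
It suffices to find and evaluate all improving triples.

Fix $(q,v)$ and sort $U_q$ by $a_{uv}(x_{qu})$. The $j$th node gives an improving triple only if none of the first $j$ nodes is a pivot. The expected number of improving triples is thus at most
$$Qn\sum_{j\ge1}(1-\pi)^j\le Qnb/r=O(Qn^2/r^8). \tag{4}$$
Searches without a pivot are handled directly within this bound.

*Grouping the searches.* For each pivot $w$, sort the searches with $w\in U_q$ by $x_{qw}$. Cut the list into *groups* of $M$ consecutive searches, the last of which may be smaller. By (1), the expected number of groups over all pivots is at most
$$rQ/M+r^8=O(rQ/M).$$

Fix a group of $w$, and let $I$ be the interval spanned by its values $x_{qw}$. For a node $u$, define $h_v=a_{uv}^{-1}\circ a_{wv}$ for $v\in N$. Then
$$a_{uv}(x_{qu})<a_{wv}(x_{qw})\iff h_v(x_{qw})>x_{qu}. \tag{5}$$
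Put $v$ in $E$ if $a_{wv}$ has a kink in the interior of $I$, or if $a_{uv}$ has a kink in the interior of $h_v(I)$. For every other $v$, the function $h_v$ is affine on $I$. Binary searches identify $E$ and the coefficients.

Apply Lemma 1 with $\rho=r^2$, and call the resulting cells the *$u$-cells* of the group. Over all groups and nodes $u$, this takes expected time $\tilde O(Qn^2r^5/M)$.

*Direct evaluations.* For each $q$ in the group and each $u\in U_q$, choose a $u$-cell $\Delta_{qu}$ containing $(x_{qw},x_{qu})$. Evaluate $(q,u,v)$ for every $v\in C(\Delta_{qu})$.

Over all groups, the expected number of pairs $(q,u)$ is at most $rQb$. Locating their cells by inspection costs $\tilde O(r^5Qb)$. The heads outside $E$ account for at most $rQb\cdot n/r^2=O(Qn^2/r^8)$ evaluations in expectation.

It remains to count the heads in $E$. The intervals $I$ belonging to one pivot have disjoint interiors, and so do their images under $h_v$. Hence, for fixed $w,u,v$, we have $v\in E$ in at most $\sigma_{wv}+\sigma_{uv}$ groups. Each such group causes at most $M$ evaluations. By (1), the expected total is at most
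$$\pi M\sum_{w,u,v}(\sigma_{wv}+\sigma_{uv})=2\pi nM\sigma\le2r^{208}\sigma=O(Qn^2/r^8).$$

*The remaining triples.* For each group, form a tripartite graph on its searches, all its cells, and $N$. The edges are as follows:

- $q$ is joined to $v$ if $w(q,v)=w$;
- $q$ is joined to $\Delta_{qu}$ for each $u\in U_q$;
- $\Delta$ is joined to $v$ if $v\notin B(\Delta)\cup C(\Delta)$.

Cells belonging to different nodes $u$ are distinct vertices. By (3) and (5), the triangles correspond exactly to the improving triples $(q,u,v)$ with $q$ in the group, $w(q,v)=w$ and $v\notin C(\Delta_{qu})$. Together with the direct evaluations, they cover all improving triples.

Each graph has $\tilde O(nr^4)$ cells and hence $\tilde O(n^2r^4/M^2)$ block triples. The expected total number of block triples is $\tilde O(Qn^2r^5/M^3)$. By (2) and (4), listing the triangles takes expected time $\hat O(Qn^2/r^8)$. □

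### 3.3 Predicting Arrival Times

Between two applications of Lemma 2, a search must settle many nodes while relaxing few arcs. We will prepare short lists of the arcs it may need. To do so, we must know roughly when it will reach each node.

**Windows.** For each node $u$, sort the kinks of its outgoing arcs, with multiplicity, and mark every $\lceil n/r\rceil$th entry. The marks cut $\mathbb R$ into intervals, closed on the left and open on the right, which we call the *windows* of $u$. All but at most $n/r$ of the functions $a_{uv}$ are affine on any one window. The total number of marks is at most $\sigma r/n\le r(Q+2n)$.

For each window of $u$, apply Lemma 1 to the functions $a_{uv}$, $v\in N$, with $\rho=r$. This gives $\tilde O(r^2)$ cells, each with $|C(\Delta)|\le2n/r$. The expected total time is $\tilde O(r^3n(Q+n))$, which is $\tilde O(Qn^2/r)$ by (1). From now on, "cell" refers to these cells.

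**Epochs.** Let $k=\lfloor Q/(nr^2)\rfloor$. Sort the marks of all nodes together. Choose at most $k$ evenly spaced entries so that each resulting interval has at most
$$\frac{r(Q+2n)}{k+1}\le3nr^3$$
marks in its interior. These intervals, again closed on the left, are the *epochs*. We number them chronologically from $0$. An epoch meets $O(nr^3)$ windows. We call the $\tilde O(nr^5)$ cells of those windows the *cells of the epoch*.

**Lemma 3** *In time $\tilde O(Qn^2/r)$, one can find for every search $q$ a set $Z_q$ of at most $n/r$ nodes, together with the epoch of $x_{qv}$ for every $v\notin Z_q$.*

*Proof.* If $k=0$, there is one epoch and we take $Z_q=\emptyset$. Otherwise, fix a start node and order its searches by start time. Let $e_{qv}$ be the number of the epoch containing $x_{qv}$, and let $\Phi(q)=\sum_ve_{qv}$. By FIFO, each $e_{qv}$ is nondecreasing along this order. Also, $0\le\Phi\le nk$. One run of Dijkstra's algorithm evaluates $\Phi(q)$.

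Take the first search $q^-$ not yet treated. By binary search, find the last search $q^+$ with $\Phi(q^+)\le\Phi(q^-)+n/r$. The epochs of $q^-$ and $q^+$ differ at no more than $n/r$ nodes. Use these nodes as $Z_q$ for every $q$ from $q^-$ to $q^+$. At every other node, monotonicity determines the epoch.

From one choice of $q^-$ to the next, $\Phi$ grows by more than $n/r$. There are therefore at most $kr+1$ steps per start node, and at most $2nkr\le2Q/r$ steps in all. Each step takes time $\tilde O(n^2)$. □

**Bands.** For each search $q$, partition $N\setminus Z_q$ into classes by epoch, and order the classes chronologically. A class with more than $n/r$ nodes forms a *large band*. Within each maximal run of other classes, merge consecutive classes into *merged bands*. A merged band is closed when it exceeds $n/r$ nodes or when the run ends.

There are $O(r)$ bands. A merged band has at most $2n/r$ nodes, and a large band belongs to one known epoch. Every node of an earlier band is reached strictly before every node of a later band.

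### 3.4 The Algorithm

The searches proceed in common rounds. At the start of a round, let $G_q$ be the first band of $q$ that has an unsettled node, or $\emptyset$ if there is none. Let $R_q$ be the set of unsettled nodes in $G_q\cup Z_q$. Both sets remain fixed during the round.

Suppose that $G_q$ is large. A cell $\Delta$ of its epoch is *light* for $q$ if $|R_q\cap B(\Delta)|<b$. In the first round of this band in which $\Delta$ is light, we store the list $R_q\cap B(\Delta)$. Since $R_q$ only shrinks while the band is unchanged, the stored list contains $R_q\cap B(\Delta)$ in all later rounds of the band. Each list is thus computed only once per band.

When a node $u$ of a large band is settled at time $x=x_{qu}$, we perform the following *partial scan*. The window of $u$ containing $x$ meets the epoch of the band. The cells of this window intersect the vertical line at $x$ in intervals. Let $z_1<\dots<z_p$ be the finite endpoints of these intervals, and put $z_0=-\infty$ and $z_{p+1}=\infty$. Each segment $\{x\}\times(z_j,z_{j+1})$ lies in some cell $\Delta_j$.

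By (3), $B(\Delta_0)$ is empty, so $\Delta_0$ is light. Choose the largest $j$ for which $\Delta_j$ is light. Relax the arcs from $u$ to $C(\Delta_j)$ and to the stored list of $\Delta_j$. Finally, set $\theta_u=z_{j+1}$.

**Lemma 4** *A partial scan takes time $\tilde O(n/r)$ and has the following properties.*

1. *It relaxes every arc $(u,v)$ with $v\in R_q$ and $a_{uv}(x_{qu})<\theta_u$.*
2. *If $\theta_u<\infty$, then at least $b$ nodes $v\in R_q$ satisfy $a_{uv}(x_{qu})\le\theta_u$. In particular, $\theta_u>x_{qu}$.*

*Proof.* The cells $\Delta_j$ can be found in time $\tilde O(r^4)$, and at most $b+2n/r$ arcs are relaxed.

If $a_{uv}(x)<z_{j+1}$, then $a_{uv}(x)\le y$ for some $y\in(z_j,z_{j+1})$. By (3), $v\in B(\Delta_j)\cup C(\Delta_j)$. This proves the first property.

If $\theta_u$ is finite, then $\Delta_{j+1}$ exists and is not light. Each of the at least $b$ nodes in $R_q\cap B(\Delta_{j+1})$ satisfies $a_{uv}(x)\le y$ for all $y\in(z_{j+1},z_{j+2})$. Hence $x<a_{uv}(x)\le\theta_u$ for these nodes. □

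The complete procedure is Algorithm 1. Finished searches take no part in later rounds.

**Algorithm 1: Simultaneous searches**

```
Build the windows, cells and epochs; compute all sets Z_q and bands
For each q: settle s_q at time t_q, set U_q ← {s_q},
            and set all other labels to ∞
while some search has an unsettled node do                 (one round)
  1. Relax all arcs leaving U_q, for all q together (Lemma 2, with
     fresh random choices); then set every U_q ← ∅
  2. Determine every G_q and R_q; for all q with G_q large,
     find the light cells and store the missing lists
  3. for each search q do
       θ ← ∞
       repeat
         u ← an unsettled node of R_q with least label
         if label(u) > θ then leave the repeat loop  (q is interrupted)
         settle u at its label and add u to U_q
         if G_q is large and u ∈ G_q
           then scan u partially and set θ ← min{θ, θ_u}
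           else relax all arcs from u to R_q
       until |U_q| = b, or u was the last unsettled node of G_q or of N
```

**Lemma 5** *Algorithm 1 settles every node at its earliest arrival time and ends after $O(r^7)$ rounds.*

*Proof.* Fix a search and omit $q$ from the notation. Consider a selection in Step 3, and assume that all nodes settled so far have correct times. Let $\lambda$ be the least value of $x_v$ over unsettled nodes. Every finite label is the arrival time of some walk, so every unsettled node $v$ has label at least $x_v\ge\lambda$.

Take an earliest-arrival path to an unsettled node attaining $\lambda$. Let $z$ be its first unsettled node and $u'$ the node before $z$. By FIFO and the positivity of travel times,
$$\lambda\le x_z\le a_{u'z}(x_{u'})\le\lambda .$$
Moreover, $z\in R$. If $G=\emptyset$, all unsettled nodes lie in $Z$. Otherwise, the bands before $G$ are settled, and the nodes of later bands are reached strictly after the unsettled nodes of $G$.

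There are two cases.

- If $(u',z)$ has been relaxed, then the least label of an unsettled node in $R$ is $\lambda$.
- If it has not been relaxed, then $u'$ was partially scanned in the current round. Lemma 4 gives $\lambda\ge\theta_{u'}\ge\theta$. A selected label that is at most $\theta$ must then equal $\lambda$.

In both cases, any node that is settled receives its correct time. In both cases, an interruption also implies $\lambda\ge\theta$. The recorded predecessors form a tree because arrival times strictly increase along it.

Now suppose that a round is interrupted at the value $\theta^*=\theta_u$. By Lemma 4, there is a set $F\subseteq R$ of at least $b$ nodes with $a_{uv}(x_u)\le\theta^*$. All of them were unsettled when the round began.

The next round has the same band. After its Step 1, all unsettled members of $F$ have labels at most $\theta^*$. Every node $u''$ partially scanned in that round satisfies $\theta_{u''}>x_{u''}\ge\theta^*$. The next round therefore cannot be interrupted before all of $F$ is settled.

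Consequently, any two consecutive rounds settle at least $b$ nodes, finish a band, or finish the search. The number of rounds is $O(n/b+r)=O(r^7)$. □

*Proof of Proposition 1.* Lemma 5 gives correctness. The preparation takes expected time $\tilde O(Qn^2/r)$. By Lemmas 2 and 5, all executions of Step 1 take expected time $\hat O(Qn^2/r)$.

For Step 2, let $Q_e$ be the number of searches whose current band is large and belongs to epoch $e$. Form a tripartite graph on these searches, the cells of epoch $e$, and $N$. Join $q$ to the nodes of $R_q$, and join $\Delta$ to the nodes of $B(\Delta)$. Since $\sum_eQ_e\le Q$ and $k+1=O(Q/M)$, the number of block triples over all epochs is
$$\sum_e\lceil Q_e/M\rceil\cdot\tilde O(nr^5/M)\cdot O(n/M)=\tilde O(Qn^2r^5/M^3).$$

The numbers $|R_q\cap B(\Delta)|$ are the entries of the product of the two incidence matrices. The algorithm of Strassen (1969) computes them in $O(M^{2.81})=O(M^3/r^{13})$ time per block triple. This identifies the light cells.

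Next, join $q$ to $\Delta$ whenever $\Delta$ is light for $q$ and has no stored list for the current band. The triangles are exactly the entries of the missing lists. By (2), one round costs $\hat O(Qn^2/r^8)$ plus $\hat O(1)$ per new list entry.

A search has at most $r$ large bands. Each has $\tilde O(nr^5)$ cells, and each cell receives at most one list, with fewer than $b$ entries. The total number of entries is therefore $\tilde O(Qnr^6b)=\tilde O(Qn^2/r)$. Over all rounds, Step 2 costs $\hat O(Qn^2/r)$.

In Step 3, each of the at most $n/r$ nodes of $Z_q$ causes at most $n$ relaxations. A node of a merged band causes at most $3n/r$, and a node of a large band takes time $\tilde O(n/r)$. We keep the labels in a heap that is rebuilt in each round. The total is $\tilde O(n^2/r+nr^7)=\tilde O(n^2/r)$ per search.

The expected running time is thus $\hat O(Qn^2/r)$. Since $r\ge\mu^{1/216}/2$, this is $\tilde O(Qn^2/\mu^{1/217})$. □

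## 4 Algorithms for the MDP and the MTTP

### 4.1 Foundational Theory

The reduction in this subsection is due to Foschini et al. (2014) for the MDP and to He et al. (2022) for the MTTP. We prove it in the form we need.

Extend each $c_{ij}$ continuously by constants outside $[0,T]$. Add all missing arcs and loops with travel time $T+1$. No feasible timed path can use an added arc. For a breakpoint $\beta=(i,t)$, define:

- $f_\beta(v)$, the earliest arrival time at $v$ when leaving $i$ at time $t$;
- $g_\beta(v)$, the latest departure time from $v$ that allows $i$ to be reached by time $t$.

A *travel subpath* of a timed path is a maximal sequence of consecutive arcs with no waiting between them. It *contains* $(i,t)$ if it is at node $i$ at time $t$.

**Lemma 6** *A feasible MTTP instance has an optimal solution in which every travel subpath contains a breakpoint. A feasible MDP instance has an optimal solution that consists of one travel subpath and contains a breakpoint.*

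*Proof.* An optimum exists because there are finitely many paths, each with a compact set of feasible schedules. Among the optimal MTTP solutions, choose one with the fewest travel subpaths. Subject to this, minimize the number of travel subpaths that contain no breakpoint.

Suppose that some travel subpath contains no breakpoint. Vary its start time, keeping it free of waiting and keeping the other subpaths fixed. It can move a positive distance in either direction before it first contains a breakpoint or touches a neighboring subpath. One of these events occurs in each direction before feasibility is lost, since $(1,0)$ and $(n,T)$ are breakpoints.

Between the two events, the objective is affine in the start time. It has an interior minimum and is therefore constant. Moving to either end contradicts the choice of solution.

For the MDP, FIFO allows all intermediate waiting to be removed. The same shift then applies to the single travel subpath. □

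It follows that the optimal value of the MDP is
$$\min\{f_\beta(n)-g_\beta(1):\ \beta\text{ a breakpoint},\ g_\beta(1)\ge0,\ f_\beta(n)\le T\}. \tag{6}$$
Indeed, each term is the duration of a feasible walk, whose cycles can be replaced by waiting. Conversely, a feasible path containing $\beta$ departs no later than $g_\beta(1)$ and arrives no earlier than $f_\beta(n)$.

For the MTTP, define a time-expanded network $\mathcal T$. Its nodes are the pairs $(v,f_\beta(v))$ and $(v,g_\beta(v))$ whose times lie in $[0,T]$. These include the breakpoints themselves. For every $\beta=(i,t)$ and $v\ne i$, include the *travel arcs*
$$(v,g_\beta(v))\to\beta\qquad\text{and}\qquad\beta\to(v,f_\beta(v))$$
whenever their ends exist. The length of a travel arc is the elapsed time. Join chronologically consecutive copies of each node by a waiting arc of length zero.

**Corollary 1** *The optimal value of the MTTP is the distance from $(1,0)$ to $(n,T)$ in $\mathcal T$.*

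*Proof.* A path in $\mathcal T$ between these nodes expands, through the search trees, into a feasible walk whose travel time equals the length of the path. Replacing cycles by waiting does not increase this travel time.

Conversely, take a solution given by Lemma 6. A travel subpath from $(u,\tau)$ through $\beta=(i,t)$ to $(v,\tau')$ satisfies
$$\tau\le g_\beta(u)\le t\le f_\beta(v)\le\tau'.$$
It can therefore be replaced by at most two travel arcs of total length at most $\tau'-\tau$. The same inequalities show that waiting arcs connect these replacements to one another, to $(1,0)$ and to $(n,T)$. □

### 4.2 Complexity

*Proof of Theorem 1.* The extended network has at most $n(K+2n)$ kinks. Proposition 1, with $Q=K$, gives all values $f_\beta(v)$ and their trees.

For the backward searches, define $\bar a_{vu}(t)=-a_{uv}^{-1}(-t)$. These functions have positive slopes, satisfy $\bar a_{vu}(t)>t$, and have the same total number of kinks. In the reversed network, the search from $(i,-t)$ reaches $v$ at time $-g_{(i,t)}(v)$. A second application of Proposition 1 gives all these values and their trees.

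Formula (6) now solves the MDP. The network $\mathcal T$ is acyclic and has $O(Kn)$ nodes and arcs. It can be built and searched in time $\tilde O(Kn)$, which solves the MTTP by Corollary 1. A shortest path in $\mathcal T$ has at most $2K$ travel arcs, so expanding it and removing cycles takes $O(Kn)$ further operations. An empty minimum in (6), or the absence of a path in $\mathcal T$, indicates infeasibility. The two applications of Proposition 1 dominate the running time. □

When $K\ge n$, the same bound suffices to find the minimum duration between every pair of nodes.

**Corollary 2** *Under the assumptions of Theorem 1, the optimal MDP values for all ordered pairs of distinct nodes can be computed in expected time $\tilde O((K+n)n^{1.9954})$.*

*Proof.* Add all pairs $(i,0)$ and $(i,T)$ to the breakpoints, and compute $f_\beta$ and $g_\beta$ as above. Formula (6) then holds for every origin $i$ and destination $j$.

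Split the breakpoints into $O(K/n+1)$ sets of size at most $n$. For each set, build a three-layer network of origins, breakpoints and destinations, with constant travel times. For a breakpoint $\beta$ at time $t$:

- arc $(i,\beta)$ has travel time $1+t-g_\beta(i)$ if $g_\beta(i)\ge0$;
- arc $(\beta,j)$ has travel time $1+f_\beta(j)-t$ if $f_\beta(j)\le T$.

All other arcs have travel time $T+3$. If the set contributes a term to (6) for the pair $(i,j)$, then the distance from $i$ to $j$ is two more than the least such term. Otherwise, the distance is at least $T+3$. Proposition 1, with $n$ searches, computes these distances in expected time $\tilde O(n^{3-1/217})$ per set. □

## 5 Concluding Remarks

On dense networks with continuous, piecewise linear, strictly FIFO travel times, the MDP and the MTTP can be solved with polynomially less work than one full search per breakpoint, provided $K$ and $n$ are polynomially related. The arcs need not share breakpoints, the network may contain cycles, and the operation count does not depend on the horizon length or the sizes of the slopes.

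We have not optimized the exponent, and we make no claim about practical performance. The result gives no improvement on sparse networks. When $m=O(n)$, merely writing down all the search trees costs almost as much as the earlier algorithms, so a polynomial improvement there would have to avoid constructing them. Intermediate densities and a deterministic version of Lemma 2 are also left open.
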